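\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal M}
\newcommand{\TF}{\mathrm{TF}_0}
\newcommand{\Zfix}{Z_{\rm fix}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{The Matched-Filter Bridge: A Short Proof from the
Localization Volume}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting $D$ location or shape parameters of a signal in Gaussian noise
raises both the fitted amplitude and the rate of false discoveries.
Dorigo recently connected the two effects.  A signal of strength $Q$ is
overestimated on average by $D/(2Q)+o(Q^{-1})$, the trials factor
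$\TF(u)$ at threshold $u$ grows like $u^D$, and, if this growth law may
be differentiated,
\[
  \E_Q[\widehat Q-Q]
  =\frac12\left.\frac{d}{du}\log\TF(u)\right|_{u=Q}+o(Q^{-1}).
\]
His argument relies on the Kac--Rice formula and on the validity of the
Euler-characteristic approximation.

We prove the complete statement from one deterministic estimate and
dominated convergence.  The estimate describes the height and the width
of a signal peak.  It serves under both hypotheses, because a background
conditioned on its value at one template is a signal injected at that
template.  The proof uses no second derivatives, counts no maxima, and
needs no bound on pairs of excursions.  For a finite data vector we also
show that the differentiability condition always holds.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A bump hunt compares the data with a family of signal templates and
keeps the one that fits best.  The chosen template fits part of the
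noise as well.  When a signal is present, this pushes the fitted
amplitude $\widehat Q$ above the true amplitude $Q$, an effect called
the greedy bump bias.  When no signal is present, it multiplies the
probability of exceeding a threshold $u$ by the trials factor $\TF(u)$
of the look-elsewhere effect.

Dorigo's matched-filter bridge \cite[Proposition~6.1]{Dorigo2026} gives
the leading behavior of both quantities and expresses the bias through
the logarithmic derivative of the trials factor.  The hard part is the
background-only tail.  In Ref.~\cite{Dorigo2026} the mean number of high
local maxima is computed from the Kac--Rice formula and the conditional
law of the Hessian.  The fact that this mean is asymptotic to the tail
probability is then taken from the theory of random fields.

Our aim is a proof that needs neither step.  Consider the templates
whose score lies within $1/(2u)$ of the best one.  For a signal of
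strength about $u$ they form, asymptotically, a ball of radius $1/u$.
Under the null, the indicator of this set divided by its volume
integrates to exactly one, however many peaks the background has.
Inserting this integral into the tail probability turns it into an
average over injected signals, and the reciprocal volume of the ball
supplies the factor $u^D$.

Section~\ref{sec:related} describes earlier proofs and the ideas we
borrow, and Sec.~\ref{sec:model} fixes the model.  The deterministic
estimate is proved in Sec.~\ref{sec:local} and the bridge in
Sec.~\ref{sec:bridge}.  Section~\ref{sec:derivative}, which the main
proof does not use, removes the differentiability condition for finite
data.  Section~\ref{sec:conclusions} concludes.

\section{Related work}
\label{sec:related}

\subsection{Peak heights under a genuine signal}

Siegmund and Worsley \cite{SiegmundWorsley1995} maximized a quadratic
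approximation to the field near the true template and found a gain of
about $\chi^2_D/(2Q)$.  Dorigo \cite{Dorigo2026} uses the same expansion
and reviews its later history.  We use it too.  To pass from an
expansion in probability to a statement about the mean one also needs an
integrable bound, which Sec.~\ref{sec:local} provides.

\subsection{Counting maxima and counting cells}

The leading tail of the null maximum is classical.  Proofs that count
critical points require a Kac--Rice formula, together with either a
bound on the second factorial moment of the count
\cite{AzaisWschebor2011} or an analysis of when a critical point is the
global maximum \cite{AzaisWschebor2005,TaylorTakemuraAdler2005}.
The double-sum method of Pickands and Piterbarg \cite{Piterbarg1996}
divides the search region into cells.  It treats one cell by
conditioning, bounds joint excursions in nearby and in distant pairs of
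cells, and takes a second limit in the cell size.  D\k{e}bicki, Hashorva
and Rolski \cite{DebickiHashorvaRolski2026} give a recent streamlined
account.  Our conditioning on the value $u+y/u$, followed by a local
rescaling, comes from this method.

\subsection{Volume identities and changes of measure}

The closest antecedents of our argument divide by a volume.  The idea
goes back to Berman's work on sojourns \cite{Berman1992} and to Aldous's
harmonic mean formula \cite{Aldous1989,BisewskiEtAl2021}.  Adler,
Blanchet and Liu \cite{AdlerBlanchetLiu2012} and Li and Liu
\cite{LiLiu2015} built importance-sampling algorithms on it.  They use
the excursion set above a level lowered by order $1/u$ and control the
moments of its reciprocal volume; Li and Liu cover H\"older continuous
fields and point out the application to Pickands' constants.

Siegmund and Yakir \cite{SiegmundYakir2000}, and for smooth fields
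Nardi, Siegmund and Yakir \cite{NardiSiegmundYakir2008}, write the null
tail as an average over signal hypotheses by a likelihood-ratio
identity.  Their method then combines a localization step with a local
limit approximation.  Our localization volume is a sharp-cutoff analogue
of their ratio of the integrated to the maximized likelihood.  In
physics, Bayer and Seljak \cite{BayerSeljak2020} interpreted the trials
factor as a ratio of volumes, a picture also discussed in
Ref.~\cite{Dorigo2026}.

\subsection{Position of the present work}

The bridge is Dorigo's, its two asymptotic laws are older, and the
device of dividing by a volume belongs to the authors just cited.  What
we add is a way to finish the argument one realization at a time.

Two choices make this possible.  First, we measure distance between
templates in data space, so that the signal profile is exactly
quadratic over the whole search region.  The Lipschitz constant of the
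noise then controls the gain, the remote templates and the reciprocal
volume, even at the boundary.  Second, we measure the level down from
the maximum.  The rescaled volume then has a nonrandom limit, and the
constant in the trials factor follows in one line.  For a finite data
vector no theorem about random fields is used.  For continuous data we
quote only Fernique's theorem, to know that the Lipschitz constant has
finite moments.

\section{Gaussian template model}
\label{sec:model}

\subsection{Fields and assumptions}

The templates $\bm s(\theta)$, $\theta\in\M$, are unit vectors in the
whitened data space, which may be $\R^n$ or a real Hilbert space.  With
$\bm\epsilon$ denoting white noise, the null field
$Z_0(\theta)=\ip{\bm\epsilon}{\bm s(\theta)}$ is centered and Gaussian
with covariance
$\rho(\theta,\theta')=\ip{\bm s(\theta)}{\bm s(\theta')}$.  Injecting a
signal of strength $Q$ at $\theta_0$ gives
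\begin{equation}
  Z_Q(\theta)=Z_0(\theta)+Q\,\rho(\theta,\theta_0),
  \qquad
  M_Q=\max_{\M}Z_Q .
  \label{eq:fields}
\end{equation}
We use this notation for all real $Q$ and leave the dependence on
$\theta_0$ implicit.  Our assumptions are:
\begin{enumerate}
\item[(i)] $\M$ is a compact region in a smooth manifold of dimension
$D\ge1$, with a Lipschitz boundary that may be empty or have corners;
\item[(ii)] $\bm s$ is one-to-one and $C^1$, and the metric
$G_{ij}=\ip{\partial_i\bm s}{\partial_j\bm s}$ is positive definite;
\item[(iii)] the realizations of $Z_0$ are $C^1$.
\end{enumerate}
Derivatives are understood up to the boundary, and in $\R^n$ condition
(iii) follows from (ii).  Reference~\cite{Dorigo2026} assumes more: $C^3$
templates and the standard conditions for a Kac--Rice expansion.  These
include a compact regular search region, $C^2$ realizations, and the
absence of distinct points with correlation one.

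At an interior point $\theta_0$ we choose coordinates in which
$\theta_0=0$ and $G(\theta_0)=I_D$.  The gradient
$\bm g=\nabla Z_0(\theta_0)$ has components
$\ip{\bm\epsilon}{\partial_i\bm s}$, so $\bm g\sim N(\bm0,I_D)$.

\subsection{Distance, volume, and size of the noise}

Put $d(\theta,\theta')=\|\bm s(\theta)-\bm s(\theta')\|$.  Since the
templates have unit norm,
\begin{equation}
  \rho=1-\tfrac12d^2,
  \qquad d\le2 .
  \label{eq:chord}
\end{equation}
By (ii) and compactness, $d$ induces the topology of $\M$ and is locally
comparable to the coordinate distance.  Let $dv=\sqrt{\det G}\,d\theta$
be the volume element.  A Lipschitz boundary has volume zero and
satisfies a uniform interior cone condition, so there is $c>0$ with
\begin{equation}
  v\{\theta\in\M:\ d(\theta,\theta')\le r\}\ge c\,r^D
  \qquad(\theta'\in\M,\ 0<r\le1).
  \label{eq:ball}
\end{equation}

Let $L$ be the smallest number such that, throughout $\M$,
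\begin{equation}
  |Z_0(\theta)|\le L,
  \qquad
  |Z_0(\theta)-Z_0(\theta')|\le L\,d(\theta,\theta').
  \label{eq:L}
\end{equation}
All moments of $L$ are finite.  In $\R^n$ this holds because
$L\le\|\bm\epsilon\|$.  In general, $L$ is finite by (i)--(iii), and by
continuity it is the supremum of the absolute values of countably many
centered, jointly Gaussian variables.  Fernique's theorem
\cite{Fernique1970} states that any such supremum, if almost surely
finite, satisfies $\E[e^{aL^2}]<\infty$ for some $a>0$.

\section{Height and width of a signal peak}
\label{sec:local}

Define the profiling gain and, for $u>0$, the localization volume by
\begin{equation}
  \delta_Q=M_Q-Z_Q(\theta_0),
  \qquad
  V_Q(u)=v\Bigl\{\theta:\ Z_Q(\theta)>M_Q-\frac1{2u}\Bigr\}>0 .
  \label{eq:gain-volume}
\end{equation}
For a peak of height near $u$, this is roughly the volume in which the
likelihood-ratio statistic $Z_Q^2$ stays within one unit of its peak
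value.  We write $\omega_D$ for the volume of the unit ball in $\R^D$.
The next statement involves no probability.

\begin{proposition}[Gain and localization volume]
\label{prop:local}
Fix a realization of $Z_0$ and a point $\theta_0\in\M$.
\begin{enumerate}
\item[(a)] If $Q>0$, then $0\le Q\delta_Q\le L^2/2$, and every maximizer
$\widehat\theta$ of $Z_Q$ has $d(\widehat\theta,\theta_0)\le2L/Q$.
\item[(b)] If $u\ge1$, $B\ge\max(1,L)$ and $-L\le Q\le Bu$, then
$u^DV_Q(u)\ge c\,(7B)^{-D}$.
\item[(c)] If $\theta_0$ is interior, $u\to\infty$ and $Q/u\to1$, then
$u\delta_Q\to|\bm g|^2/2$ and $u^DV_Q(u)\to\omega_D$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) With $d=d(\theta,\theta_0)$, Eqs.~\eqref{eq:chord} and \eqref{eq:L}
give
\begin{equation}
  Z_Q(\theta)-Z_Q(\theta_0)
  =Z_0(\theta)-Z_0(\theta_0)-\tfrac12Qd^2
  \le Ld-\tfrac12Qd^2 .
  \label{eq:parabola}
\end{equation}
The right-hand side never exceeds $L^2/(2Q)$, and it is negative for
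$d>2L/Q$.

\medskip
(b) Let $\bm s_0$, $\widehat{\bm s}$ and $\bm s$ be the templates at
$\theta_0$, at a maximizer and at $\theta$.  We have
$|Q|\,\|\bm s_0-\widehat{\bm s}\|\le2L$, by (a) if $Q>0$ and by $d\le2$
if $-L\le Q\le0$.  Put $r=\|\widehat{\bm s}-\bm s\|$.  Since
$\ip{\widehat{\bm s}}{\widehat{\bm s}-\bm s}=r^2/2$,
\[
  M_Q-Z_Q(\theta)
  =Z_0(\widehat\theta)-Z_0(\theta)
   +Q\ip{\bm s_0-\widehat{\bm s}}{\widehat{\bm s}-\bm s}
   +\tfrac12Qr^2
  \le3Br+\tfrac12Bu\,r^2 .
\]
For $r\le1/(7Bu)$ this is at most $(\frac37+\frac1{98})/u<1/(2u)$.  Now
apply Eq.~\eqref{eq:ball}.

\medskip
(c) Set $\theta=\bm h/u$ in the coordinates of Sec.~\ref{sec:model}.
Both $Z_0$ and $\bm s$ are differentiable at $\theta_0$, so the equality
in Eq.~\eqref{eq:parabola} gives, uniformly for bounded $\bm h$,
\begin{equation}
  u\,[Z_Q(\bm h/u)-Z_Q(\theta_0)]
  \longrightarrow
  \bm g\cdot\bm h-\tfrac12|\bm h|^2
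  =\tfrac12|\bm g|^2-\tfrac12|\bm h-\bm g|^2 .
  \label{eq:limit}
\end{equation}
By the inequality in Eq.~\eqref{eq:parabola}, every point counted in
$V_Q(u)$, including every maximizer, satisfies
$L(ud)-\frac{Q}{2u}(ud)^2>-\frac12$.  Thus $ud$ stays bounded, and for
large $u$ all these points have $\bm h$ in a fixed ball.  Taking the
maximum in Eq.~\eqref{eq:limit} therefore gives
$u\delta_Q\to|\bm g|^2/2$.  Subtracting, we find
$u[M_Q-Z_Q(\bm h/u)]\to|\bm h-\bm g|^2/2$, again uniformly for bounded
$\bm h$.  For each $0<\eta<1$, the set in Eq.~\eqref{eq:gain-volume} thus
eventually lies between the two balls $|\bm h-\bm g|<1\pm\eta$.  On these
balls $dv=[1+o(1)]\,u^{-D}d\bm h$, which proves the second limit.
\end{proof}

\section{The bridge to the trials factor}
\label{sec:bridge}

Let the true point $\theta_0$ be interior.  The signal-associated
maximum $\widehat Q$ is the maximum of $Z_Q$ over a fixed closed
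neighborhood of $\theta_0$.  Any neighborhood is allowed, including all
of $\M$.  With $\phi$ and $\bar\Phi$ the standard normal density and
upper tail, set
\[
  \Zfix=Z_Q(\theta_0),
  \qquad
  \Delta q=\widehat Q^2-\Zfix^2,
  \qquad
  \TF(u)=\frac{\Pr(M_0>u)}{\bar\Phi(u)} .
\]
All expectations are over the noise; the symbol $\E_Q$ recalls the
injected strength.

\begin{proposition}[Matched-filter bridge]
\label{prop:bridge}
Assume \textup{(i)--(iii)}.  As $Q\to\infty$,
\begin{equation}
  \E_Q[\widehat Q-Q]=\frac{D}{2Q}+o(Q^{-1}),
  \qquad
  \E_Q[\Delta q]=D+o(1).
  \label{eq:bias}
\end{equation}
As $u\to\infty$,
\begin{equation}
  \TF(u)=K_{\M}\,u^D\,[1+R(u)],
  \qquad
  R(u)\to0,
  \qquad
  K_{\M}=\frac{v(\M)}{(2\pi)^{D/2}} .
  \label{eq:TF}
\end{equation}
If this expansion may be differentiated, that is, if $R'(u)=o(u^{-1})$,
then
\begin{align}
  \E_Q[\widehat Q-Q]
  &=\frac12\left.\frac{d}{du}\log\TF(u)\right|_{u=Q}+o(Q^{-1}),
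  \label{eq:bridge}\\
  \E_Q[\Delta q]
  &=Q\left.\frac{d}{du}\log\TF(u)\right|_{u=Q}+o(1).
  \label{eq:bridge-q}
\end{align}
\end{proposition}

\begin{proof}
The labels (a)--(c) refer to Proposition~\ref{prop:local}.

\medskip\noindent\textit{Alternative side.}\quad
We always have $\Zfix\le\widehat Q\le M_Q$, and by (a) each realization
has $\widehat Q=M_Q$ for large $Q$.  Hence (a), and (c) with $u=Q$, give
\[
  0\le Q(\widehat Q-\Zfix)\le\tfrac12L^2,
  \qquad
  Q(\widehat Q-\Zfix)\longrightarrow\tfrac12|\bm g|^2 .
\]
Multiplying by $(\widehat Q+\Zfix)/Q$ yields $\Delta q$.  This factor is
within $2L/Q$ of $2$, because $Q-L\le\Zfix\le\widehat Q\le Q+L$.  So
$\Delta q\to|\bm g|^2$, and $|\Delta q|\le L^2(1+L)$ for $Q\ge1$.  Since
$\E_Q[\Zfix]=Q$ and $\E|\bm g|^2=D$, dominated convergence proves
Eq.~\eqref{eq:bias}.

\medskip\noindent\textit{Null side.}\quad
Now let $\theta_0$ range over $\M$.  By the definition of $V_0(u)$,
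\begin{equation}
  \ind{M_0>u}
  =\int_{\M}
   \frac{\ind{M_0>u,\ \ Z_0(\theta_0)>M_0-1/(2u)}}{V_0(u)}
   \,dv(\theta_0).
  \label{eq:identity}
\end{equation}
Take expectations inside the integral and condition on
$Z_0(\theta_0)=z$.  The field $Z_0-Z_0(\theta_0)\rho(\cdot,\theta_0)$ is
uncorrelated with $Z_0(\theta_0)$, and hence independent of it.  The
conditional law of the null field is therefore the unconditional law of
\[
  Z_Q\qquad\text{with}\qquad Q=z-Z_0(\theta_0).
\]
This strength depends on the noise, which is harmless because
Proposition~\ref{prop:local} holds for each realization.

Write $z=u+y/u$, so that
$\phi(z)\,dz=u^{-1}\phi(u)\,e^{-y-y^2/(2u^2)}\,dy$.  Since
$M_Q=z+\delta_Q$, the event in Eq.~\eqref{eq:identity} becomes
$-y<u\delta_Q<\frac12$, which forces $y>-\frac12$.  We obtain the exact
formula
\begin{equation}
  \frac{\Pr(M_0>u)}{u^{D-1}\phi(u)}
  =\int_{\M}\int_{-1/2}^{\infty}e^{-y-y^2/(2u^2)}\,
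   \E\!\left[\frac{\ind{-y<u\delta_Q<\frac12}}{u^DV_Q(u)}\right]
   dy\,dv(\theta_0),
  \label{eq:exact}
\end{equation}
in which $Q=u+y/u-Z_0(\theta_0)$.

For $u\ge1$ and $y>-\frac12$ we have $-L\le Q\le Bu$ with $B=1+|y|+L$.
By (b), the integrand, as a function of $\theta_0$, $y$ and the noise,
is at most $c^{-1}7^De^{-y}(1+|y|+L)^D$.  This bound is integrable and
does not depend on $u$.  Also $Q/u\to1$, so (c) gives the limit of the
integrand unless $\theta_0\in\partial\M$, $|\bm g|=1$ or
$y=-|\bm g|^2/2$.  These exceptions have measure zero.  By dominated
convergence, Eq.~\eqref{eq:exact} tends to
\[
  \frac{v(\M)}{\omega_D}\,
  \E\!\left[\ind{|\bm g|<1}\int_{-|\bm g|^2/2}^{\infty}e^{-y}\,dy\right]
  =\frac{v(\M)}{\omega_D}\int_{|\bm g|<1}
   e^{|\bm g|^2/2}\,\frac{e^{-|\bm g|^2/2}}{(2\pi)^{D/2}}\,d\bm g
  =K_{\M}.
\]
Together with $\bar\Phi(u)\sim\phi(u)/u$, this proves
Eq.~\eqref{eq:TF}.

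\medskip\noindent\textit{Comparison.}\quad
If $R'(u)=o(u^{-1})$, then
\begin{equation}
  \frac{d}{du}\log\TF(u)
  =\frac Du+\frac{R'(u)}{1+R(u)}
  =\frac Du+o(u^{-1}).
  \label{eq:logder}
\end{equation}
Equations~\eqref{eq:bridge} and \eqref{eq:bridge-q} now follow from
Eq.~\eqref{eq:bias}.
\end{proof}

\begin{remark}[Other conventions for the fit]
The one-sided gain $\widehat Q_+^2-(\Zfix)_+^2$ obeys the same bound as
$\Delta q$ and equals it once $Q>L$, so its mean has the same limit.
One may also define $\widehat Q$ by climbing from $\theta_0$ to a local
maximum, if the templates and realizations are $C^2$.  By
Eq.~\eqref{eq:parabola} the climb stays in a coordinate ball of radius
$O(1/Q)$, which also contains the global maximizer.  There the Hessian
is $-Q[I_D+o(1)]$, so for large $Q$ the field is strictly concave on the
ball and $\widehat Q=M_Q$.  The proof then applies unchanged.
\end{remark}

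\section{Differentiability for finite data}
\label{sec:derivative}

Proposition~\ref{prop:bridge} is the full statement of
Ref.~\cite{Dorigo2026}, where differentiability of the expansion is also
a hypothesis.  For binned or sampled data the hypothesis can be dropped.
A change of scale exhibits the tail as a Laplace transform, to which the
standard argument for the monotone density theorem
\cite[Sec.~1.7]{BinghamGoldieTeugels1987} applies.

\begin{proposition}[Unconditional bridge]
\label{prop:finite}
Assume \textup{(i)} and \textup{(ii)}, with data space $\R^n$.  Then
$R'(u)=o(u^{-1})$, so Eqs.~\eqref{eq:bridge} and \eqref{eq:bridge-q}
hold.
\end{proposition}

\begin{proof}
Let $\Omega=\{\bm x\in\R^n:\max_\theta\ip{\bm x}{\bm s(\theta)}>1\}$.
Substituting $\bm\epsilon=u\bm x$ gives
\[
  \Pr(M_0>u)=u^ne^{-u^2/2}J(u^2),
  \qquad
  J(w)=(2\pi)^{-n/2}\int_\Omega e^{-w(\|\bm x\|^2-1)/2}\,d\bm x .
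\]
The function $J$ is positive, smooth and convex for $w>0$.  By
Eq.~\eqref{eq:TF} it is asymptotic to a positive multiple of $w^\alpha$,
where $2\alpha=D-1-n$.  For $\lambda>1$, convexity gives
\[
  \frac{wJ'(w)}{J(w)}
  \le\frac{J(\lambda w)/J(w)-1}{\lambda-1}
  \longrightarrow\frac{\lambda^\alpha-1}{\lambda-1}
  \qquad(w\to\infty),
\]
and the inequality is reversed for $0<\lambda<1$.  Letting $\lambda\to1$
from each side shows that $wJ'(w)/J(w)\to\alpha$.  Since
$\phi(u)/\bar\Phi(u)=u+u^{-1}+O(u^{-3})$,
\[
  \frac{d}{du}\log\TF(u)
  =\frac nu-u+\frac{2\alpha+o(1)}{u}+\frac{\phi(u)}{\bar\Phi(u)}
  =\frac Du+o(u^{-1}).
\]
By the first equality in Eq.~\eqref{eq:logder}, this is the claim.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Both sides of the bridge follow from the paraboloid in
Eq.~\eqref{eq:limit}.  Its height $|\bm g|^2/2$ gives the bias $D/(2Q)$
and the $\chi^2_D$ profile gain.  Its width gives the localization
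volume $\omega_Du^{-D}$, which Eq.~\eqref{eq:exact} converts into the
trials factor.  A single random variable, the constant $L$, justifies
both passages to the limit.

\subsection{Scope and open directions}

The argument gives the leading term of the null tail, which is all that
the bridge requires.  It does not give the lower-order terms or the
exponentially small error available from the Euler-characteristic method
\cite{TaylorTakemuraAdler2005}, and it does not address the
finite-threshold results of Ref.~\cite{Dorigo2026}.  The change of scale
in Sec.~\ref{sec:derivative} needs a finite number of data points.  For
continuous data we have therefore kept the original differentiability
hypothesis, and we have not determined whether (i)--(iii) imply it.

\end{document}
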